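# The information lost in differentially private release of directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In directed network models with edge probabilities $\mu(\alpha_i+\beta_j)$, differentially private estimators are consistent and asymptotically normal for a general link $\mu$. We ask whether a private release can retain all the information in the network, in the sense of Le Cam. The answer depends on the link. For the logistic link this is possible if and only if the privacy parameter satisfies $\epsilon n^{1/4}\to\infty$. For every other link it is possible if and only if $\epsilon\to\infty$. For bounded $\epsilon\gg n^{-1/4}$, an explicit curvature formula gives the smallest Le Cam distance to within a factor $\sqrt2$. The formula is exact among mechanisms that approximately preserve the likelihood equations, and we construct a mechanism attaining it. The Probit model serves as an example.

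## 1 Introduction

A curator who holds a sensitive network rarely knows which analyses will be run on it. The ideal release would protect every edge and yet serve as well as the original for every inference about the model. The usual standard of protection is differential privacy (Dwork et al., 2006).

Work on degree-based models has concentrated on estimation. Karwa and Slavković (2016) and Yan (2021) obtained asymptotically normal estimators, and synthetic graphs, from noisy degrees in the $\beta$-model and the $p_0$ model. Pan, Hu and Li (2022) extended the estimation theory to a general link, with the Probit model as their example. Sun, Yan and Jiang (2025) treated the $p_0$ model under local privacy, and Mandal and Nandy (2026) derived minimax estimation rates for private $\beta$-models. These results do not say whether the release can replace the network.

For models of fixed dimension, resampling conditionally on an efficient, possibly randomized, estimator reproduces the law of the data asymptotically (Awan and Cai, 2020; Barber and Janson, 2022). No exponential family structure is needed there. Raskhodnikova et al. (2021) and Ghazi et al. (2023) studied the private generation of one observation from many. A network has $2n-1$ parameters, and the release has to be as large as the data.

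In this paper we study the smallest Le Cam distance between a network and an edge-private release of it, for the binary models of Pan, Hu and Li. Their estimation theory treats all links alike, but this distance separates the logistic link from all the others. For a non-logistic link, a faithful synthetic network must in fact copy almost every entry of the real one. To our knowledge, neither the thresholds nor the limiting bounds below were known.

Section 2 describes the mechanism and states the theorems. Section 3 specializes them to the Probit model, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Main results

Let $E=\{(i,j):1\le i\ne j\le n\}$ and $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)^\top$. For $e=(i,j)$, let $x_e\in\mathbb R^{2n}$ have ones in positions $i$ and $n+j$ and zeros elsewhere. Under $P_\theta$, the entries $a_e$ of the adjacency matrix $A$ are independent Bernoulli variables with means
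$$p_e=\mu(t_e),\qquad t_e=x_e^\top\theta=\alpha_i+\beta_j .$$
The known link $\mu:\mathbb R\to(0,1)$ is three times continuously differentiable, with $\mu'>0$. Put $\iota=(1,\dots,1,-1,\dots,-1)^\top$. For a fixed $Q>0$, the parameter space is
$$\Theta_n=\{\theta:\ \iota^\top\theta=0,\ \max_e|t_e|\le Q\}.$$
The first constraint only identifies the parameter.

Let $\eta=\log\{\mu/(1-\mu)\}$. We call the link *logistic* if $\eta$ is affine on $[-Q,Q]$, which gives the $p_0$ model. Write $v_e=p_e(1-p_e)$, $\eta_e'=\eta'(t_e)$ and $\eta_e''=\eta''(t_e)$. The score and the Fisher information are
$$S_\theta(A)=\sum_e\eta_e'(a_e-p_e)x_e,\qquad V=\sum_ev_e\eta_e'^2x_ex_e^\top .$$
Let $D=\operatorname{diag}(D_1,\dots,D_{2n})$ be the diagonal part of $V$.

### 2.1 Differential privacy and loss of information

A mechanism $\mathcal M$ is *$\epsilon$-edge differentially private* ($\epsilon$-EDP) if changing one entry of its input multiplies the probability of any output event by at most $e^\epsilon$. Privacy parameters add under adaptive composition and are unaffected by post-processing.

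Suppose that $\mathcal M$ maps $A$ to a synthetic network $B=(b_e)$. Let $P_\theta\mathcal M$ be the law of $B$ when $A\sim P_\theta$, and define
$$\operatorname{err}(\mathcal M)=\sup_{\theta\in\Theta_n}\operatorname{TV}(P_\theta\mathcal M,P_\theta),\qquad 
\Delta_n(\epsilon)=\inf_{\mathcal M\ \epsilon\text{-EDP}}\operatorname{err}(\mathcal M).$$
The Le Cam distance between a release and the network is the least error with which the network can be simulated from the release (Le Cam, 1964). By post-processing, $\Delta_n(\epsilon)$ is therefore the infimum of this distance over all $\epsilon$-EDP releases, whatever their form.

**Definition 1.** A sequence of mechanisms is *score-preserving* if $\|S_\theta(B)-S_\theta(A)\|_2=o_p(n^{3/4})$ when $A\sim P_\theta$, uniformly in $\theta\in\Theta_n$.

This allows a perturbation of $o(n^{1/4})$ in a typical likelihood equation. For comparison, the Laplace release with fixed $\epsilon$ perturbs each moment equation by $O_p(1)$.

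Our results are expressed through
$$r_\epsilon(p)=\frac1{1+(e^\epsilon-1)\min(p,1-p)},\qquad
\Gamma(\theta,\epsilon)^2=\sum_{e=(i,j)}\frac{r_\epsilon(p_e)^2\,v_e\,\eta_e''^2}{D_iD_{n+j}},\tag{2.1}$$
and $\Gamma_n(\epsilon)=\max_{\theta\in\Theta_n}\Gamma(\theta,\epsilon)$.

The off-diagonal entries of the observed information contain the terms $\eta_e''(a_e-p_e)$, one for each edge. Privacy forces a fraction $r_\epsilon(p_e)$ of these terms to be redrawn, and $\Gamma$ measures what is lost as a result.

### 2.2 A differentially private synthetic network

Assume that $\epsilon=O(1)$ and $\epsilon n^{1/4}\to\infty$. Choose $\epsilon_1$ with $n^{-1/4}\ll\epsilon_1\ll\epsilon$, and set
$$\epsilon'=\epsilon-3\epsilon_1,\qquad \kappa=\frac2{\epsilon_1}\max_{|t|\le Q+1}(|\eta'(t)|+|\eta''(t)|),\qquad m=\kappa^2+n^{2/5}=o(\sqrt n).$$
Let $\varphi$ be the density of a vector $\xi\in\mathbb R^{4n}$ with independent coordinates. Each coordinate is a Laplace variable of scale $\kappa$ plus an independent centered normal variable. The normal variance is $n^{2/5}$ in the first block of $2n$ coordinates and $m\sqrt n$ in the second block.

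Fix $L\ge2$ and a public partition $E=E_1\cup\dots\cup E_L$ such that, in operator norm,
$$\Big\|\sum_{e\in E_l}x_ex_e^\top-\frac1L\sum_{e\in E}x_ex_e^\top\Big\|=o(n).\tag{2.2}$$
By (A.2) below, a uniformly random partition has this property with probability tending to one. For $l=1,\dots,L$, apply the following update $\mathcal M_l$ to the current network.

1. From the entries outside $E_l$, compute the $n^{-1/3}$-EDP estimator $\hat\theta$ of Lemma 2. Hats denote quantities evaluated at $\hat\theta$.
2. Put $w_e=(\hat\eta_e'x_e,\hat\eta_e''x_e)\in\mathbb R^{4n}$ and $Y=\sum_{e\in E_l}a_ew_e+\xi$. Define a law on $\{0,1\}^{E_l}$ by
$$\pi(b)\propto P_{\hat\theta}(b)\,\varphi\Big(Y-\sum_{e\in E_l}b_ew_e\Big).$$
3. Place each $e\in E_l$ in a secret set $R$ independently, with probability $\hat r_e=r_{\epsilon'}(\hat p_e)$. Redraw the entries in $R$ from $\pi$, conditionally on the other entries of $E_l$.

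The output is the network after the last update. The construction combines randomized response (Warner, 1965) with resampling given a noisy score, an idea of Barber and Janson (2022).

**Lemma 1.** *For all large $n$, this mechanism is $\epsilon$-EDP.*

### 2.3 Asymptotic properties

Let $\Phi$ be the standard normal distribution function. We first state what the mechanism achieves.

**Theorem 1.** *Suppose that $\epsilon_n=O(1)$ and $\epsilon_nn^{1/4}\to\infty$. If $L=L_n\to\infty$ slowly enough, the mechanism is score-preserving and*
$$\operatorname{err}(\mathcal M)\le2\Phi\Big(\frac{\Gamma_n(\epsilon_n)}2\Big)-1+o(1).$$

Next we give the lower bounds.

**Theorem 2.** *Let $\epsilon_n>0$ be any sequence.*

*(i) Every sequence of $\epsilon_n$-EDP mechanisms satisfies*
$$\operatorname{err}(\mathcal M)\ge2\Phi\Big(\frac{\Gamma_n(\epsilon_n)}{2\sqrt2}\Big)-1-o(1).$$

*(ii) Every score-preserving sequence of $\epsilon_n$-EDP mechanisms satisfies*
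$$\operatorname{err}(\mathcal M)\ge2\Phi\Big(\frac{\Gamma_n(\epsilon_n)}{2}\Big)-1-o(1).$$

*(iii) There is $c>0$ such that $\liminf_n\Delta_n(Kn^{-1/4})\ge2\Phi(c/K^2)-1$ for every $K>0$.*

Thus the mechanism of Section 2.2 is asymptotically optimal among score-preserving mechanisms. Since $\Phi$ is concave on $[0,\infty)$, no other mechanism can improve on it asymptotically by more than a factor $\sqrt2$.

When all $t_e$ equal $t$, formula (2.1) becomes
$$\Gamma(\theta,\epsilon)=\sqrt{\tfrac n{n-1}}\;r_\epsilon(\mu(t))\,\gamma(t),\qquad 
\gamma(t)=\frac{|\eta''(t)|}{\eta'(t)^2\sqrt{\mu(t)(1-\mu(t))}}.\tag{2.3}$$
Also $r_\epsilon(p_e)\asymp e^{-\epsilon}$ and $D_u\asymp n$, uniformly. Hence $\Gamma_n(\epsilon)=0$ for the logistic link, and $\Gamma_n(\epsilon)\asymp e^{-\epsilon}$ otherwise. Because $\Delta_n$ is nonincreasing in $\epsilon$, we obtain the thresholds.

**Corollary 1.** *(i) For the logistic link, $\Delta_n(\epsilon_n)\to0$ if and only if $\epsilon_nn^{1/4}\to\infty$.*

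*(ii) For every other link, $\Delta_n(\epsilon_n)\to0$ if and only if $\epsilon_n\to\infty$. Moreover, there are $c,C>0$ such that for every fixed $\epsilon>0$,*
$$ce^{-\epsilon}\le\liminf_n\Delta_n(\epsilon)\le\limsup_n\Delta_n(\epsilon)\le Ce^{-\epsilon}.$$

*(iii) For every link, $\Delta_n(\epsilon_n)\to1$ if $\epsilon_nn^{1/4}\to0$.*

Finally, the obstruction for non-logistic links does not depend on the definition of privacy.

**Theorem 3.** *Let $|t|<Q$ and $\eta''(t)\ne0$. There are priors on $\Theta_n$, supported where $\max_e|t_e-t|\le2n^{-2/5}$, with the following property. For any sequence of mechanisms with $\operatorname{err}(\mathcal M)\to0$,*
$$\#\{e:b_e\ne a_e\}=o_p(n^2)$$
*when $\theta$ is drawn from the prior and $A\sim P_\theta$.*

**Remark 1.** In the $p_0$ model, a uniform draw from the networks with the observed bi-degree sequence has error zero. Theorem 3 shows that no such reduction exists, even asymptotically, for any other link. The quantity $\Gamma$ is a relative of the statistical curvature of Efron (1975). In fixed dimension, as in Awan and Cai (2020), curvature has only a second-order effect. Here each of about $n^2$ edges contributes order $n^{-2}$ to $\Gamma^2$, so the effect survives in the limit.

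## 3 Application

For the Probit model, $\mu=\Phi$. With $p=\Phi(t)$ and $\phi=\Phi'$, we have $\eta'(t)=\phi(t)/\{p(1-p)\}$, and so
$$\gamma(t)=\frac{|1-2p+t\,p(1-p)/\phi(t)|}{\sqrt{p(1-p)}}.$$
The expansion of Mills' ratio gives $\gamma(t)\sim t^{-2}\Phi(t)^{-1/2}\to\infty$ as $t\to-\infty$. Theorem 2 and (2.3) yield the following.

**Corollary 2.** *In the Probit model, for every fixed $\epsilon>0$,*
$$\liminf_n\Delta_n(\epsilon)\ge\max_{|t|\le Q}\Big\{2\Phi\Big(\frac{r_\epsilon(\Phi(t))\gamma(t)}{2\sqrt2}\Big)-1\Big\}>0 .$$
*The bound tends to one as $Q\to\infty$.*

Table 1 evaluates the lower bounds at $t=-Q$, for the two privacy levels used in the simulations of Pan, Hu and Li (2022).

*Table 1. Asymptotic lower bounds on the error, rounded down. The bounds for score-preserving mechanisms are in parentheses.*

| | $Q=1$ | $Q=2$ | $Q=3$ |
|---|---|---|---|
| $\epsilon=2$ | 0.05 (0.07) | 0.21 (0.29) | 0.58 (0.74) |
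| $\epsilon=\log n/n^{1/4}$ | 0.10 (0.14) | 0.24 (0.33) | 0.58 (0.75) |

## 4 Discussion

We have determined when an edge-private release can replace a directed network, and have found the exact loss for score-preserving mechanisms. For unrestricted mechanisms we have not closed the factor $\sqrt2$. We expect Theorem 2(i) to be sharp, because adding suitably correlated noise to the score should repair part of the distortion, but we have no proof.

The limit at $\epsilon\asymp n^{-1/4}$ is also open, as are the cases of growing $Q$ and weighted edges. We do not claim that the redrawing step runs in polynomial time.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For an array $(q_e)$, let $[q_e]$ be the symmetric $2n\times2n$ matrix with $q_e$ in positions $(i,n+j)$ and $(n+j,i)$, and zeros elsewhere. Limits are taken along arbitrary sequences of parameters, so they are uniform. Constants may depend on $\mu$, $Q$ and quantities that are held fixed.

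We use three standard facts. Expanding the square gives
$$(n-2)\|h\|^2\le\sum_e(x_e^\top h)^2\le2n\|h\|^2,\tag{A.1}$$
where the lower bound requires $h\perp\iota$.

If the $q_e$ are independent, centered and uniformly bounded, then
$$\|[q_e]\|=O(\sqrt n)\ \text{in every }L^p,\qquad\Big\|\sum_eq_ex_ex_e^\top\Big\|=O_p(\sqrt{n\log n}).\tag{A.2}$$
The first bound follows from Vershynin (2018, Theorem 4.4.5). The second also uses Hoeffding's inequality for the diagonal.

For product Bernoulli laws whose means $p,p'$ stay away from $0$ and $1$, Pinsker's inequality gives
$$\operatorname{TV}\le C\|p-p'\|.\tag{A.3}$$

### A.1 Proof of Lemma 1

Fix $l$ and $\hat\theta$. Since $\|w_e\|_1\le\kappa\epsilon_1$, a shift by $w_e$ changes $\varphi$ by a factor of at most $e^{\epsilon_1}$. So $Y$ is $\epsilon_1$-EDP. For the same reason, either value of $b_e$ has $\pi$-probability at least $e^{-\epsilon_1}\min(\hat p_e,1-\hat p_e)$, given any set of other entries.

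Given $Y$, the probability of moving from $a$ to $b$ is
$$\sum_R\mathbb P(R)\,1\{a_{R^c}=b_{R^c}\}\,\pi(b)/\pi(b_{R^c}).$$
Let $a,a'$ differ only at $e$, with $a_e=b_e$. The terms with $e\in R$ agree for $a$ and $a'$, and they are the only nonzero terms for $a'$. For $a$, the term indexed by $R\setminus\{e\}$ equals the term indexed by $R$ times
$$\frac{1-\hat r_e}{\hat r_e\,\pi(b_e\mid b_{R^c})}\le(e^{\epsilon'}-1)e^{\epsilon_1}.$$
The ratio of the two transition probabilities thus lies in $[1,e^{\epsilon'+\epsilon_1}]$.

An original entry in $E_l$ is used only by this update and by the earlier estimators, since later updates see its synthetic value. The total privacy parameter is at most $\epsilon'+2\epsilon_1+Ln^{-1/3}\le\epsilon$. ∎

### A.2 Proof of Theorem 1

Fix $L$, and write $P=P_\theta$ and $r_e=r_\epsilon(p_e)$. Let $S^l,V^l,D^l$ be the score, the information and its diagonal, computed from the edges outside $E_l$. Put $z^l=(D^l)^{-1}S^l$.

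For deterministic $y$, the variable $y^\top z^l$ is sub-Gaussian with variance proxy $O(\|y\|^2/n)$. Hence, for $z=z^l$ and bounded deterministic $q_e$, in every $L^p$,
$$\|z\|=O(1),\quad\|z\|_\infty=O\big(\sqrt{\log n/n}\big),\quad\Big\|\sum_eq_ez_iz_{n+j}x_e\Big\|=O(\sqrt{\log n}).\tag{A.4}$$
For the last bound, note that coordinate $u$ of the sum is $z_u([q_e]z)_u$. We need four lemmas.

**Lemma 2.** *There is an $n^{-1/3}$-EDP estimator $\hat\theta\perp\iota$ that uses only the edges outside $E_l$ and has $\max_e|\hat t_e|\le Q+1$. Under $P$, its error $h=\hat\theta-\theta$ satisfies $\|h\|_4=O_p(n^{-1/4})$ and $\|h-z^l\|=o_p(1)$.*

*Proof.* All sums run over $e\notin E_l$, and we drop the superscript $l$. If $V'=\sum q_ex_ex_e^\top$ with $q_e\asymp1$, then
$$\|y\|_k\le Cn^{-1}\|V'y\|_k\qquad(y\perp\iota,\ k=2,4).\tag{A.5}$$
The case $k=2$ follows from (A.1) and (2.2). The case $k=4$ then follows from $|y_u|\le Cn^{-1}(|(V'y)_u|+\sqrt n\|y\|)$.

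Use half of the budget to release the bi-degree sequence $\sum a_ex_e$ with discrete Laplace noise. Let $\bar\theta\in\Theta_n$ minimize the $\ell_4$ distance between this release and the expected bi-degree sequence. At the true parameter the distance is $O_p(n^{3/4})$. By (A.5), $\bar h=\bar\theta-\theta$ has $\|\bar h\|_4=O_p(n^{-1/4})$.

Use the other half to release $S_{\bar\theta}+\xi_0$, where $\xi_0$ is Laplace noise of scale $O(n^{1/3})$. Set
$$\hat\theta=\bar\theta+\bar V^{+}(S_{\bar\theta}+\xi_0),$$
with $\bar V^+$ the pseudo-inverse of the information at $\bar\theta$. Reset $\hat\theta$ to $0$ if $\max_e|\hat t_e|>Q+1$.

Taylor expansion gives
$$S_{\bar\theta}=S-\bar V\bar h+\sum\eta_e''(a_e-p_e)x_ex_e^\top\bar h+\sum O\big((x_e^\top\bar h)^2\big)x_e .$$
By (A.1) and (A.2), the last two terms have norm $O_p(\sqrt{n\log n})$. So, before any reset, $\bar Vh=S+\rho$ with $\|\rho\|=o_p(n)$ and $\|S\|_4+\|\rho\|_4=O_p(n^{3/4})$. Now (A.5) gives the $\ell_4$ bound, and the reset has probability $o(1)$.

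Since $\|\bar V-V\|=o_p(n)$, we have $\|Vh-S\|=o_p(n)$. Also $Vz-S=(V-D)z$ has mean square $O(\|V-D\|_F^2/n)=O(n)$, and the component of $z$ along $\iota$ is $o_p(1)$. A last use of (A.5) gives $\|h-z\|=o_p(1)$. ∎

The next lemma shows that a small change of the edge probabilities acts on the noisy statistic as a translation. It uses Bernoulli part extraction (McDonald, 1979) and moment comparison for Gaussian mixtures (see Wu and Yang, 2020).

**Lemma 3.** *Fix $R\subset E$ and vectors $w_e$ as in Section 2.2. Let $\mathcal L(p)$ be the law of $\sum_{e\in R}a_ew_e+\sigma Z$, where $\sigma=n^{1/5}$, $Z$ is standard normal and the $a_e$ are independent Bernoulli$(p_e)$. Let $p_*\in(0,1/2)$ be fixed. If $p_e\in[p_*,1-p_*]$ and $|\delta_e|\le p_*$, then*
$$\operatorname{TV}\Big(\mathcal L(p+\delta),\ \mathcal L(p)+\sum_{e\in R}\delta_ew_e\Big)\le Cn^{-1/10}(\|\delta\|+\|\delta\|^2).$$

*Proof.* Generate $a_e$ as a fair coin with probability $2p_*$, and otherwise as a Bernoulli variable of mean $(p_e-p_*)/(1-2p_*)$. Giving the coin mean $1/2+d_e$, where $d_e=\delta_e/(2p_*)$, changes $p_e$ to $p_e+\delta_e$. Condition on the set $\mathcal C$ of coins and on the other variables. We replace each biased coin by a fair coin plus the constant $d_e$.

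Consider one coin, and put $a=\|w_e\|/\sigma$. Let $m_k$ and $m_k'$ be the central moments of the biased and the fair coin. Then $m_2-m_2'=-d_e^2$ and $|m_k-m_k'|\le2k|d_e|$. The density of $N(\pm a/2,1)$, with a fair random sign, is at least $e^{-a^2/8}$ times the standard normal density. The Hermite expansion therefore bounds the $\chi^2$ divergence between the two smoothed laws by
$$e^{a^2/8}\sum_{k\ge2}\frac{a^{2k}(m_k-m_k')^2}{k!}\le C\Big(\frac{d_e^4}{\sigma^4}+\frac{d_e^2}{\sigma^6}\Big).$$

Split $\mathcal C$ into at most $n$ classes according to $j-i\bmod n$. Within a class the $w_e$ are orthogonal, so Kullback–Leibler divergences add. Replace the coins one class at a time. By the Pinsker and Cauchy–Schwarz inequalities, the total cost is at most $C(\|\delta\|^2/\sigma^2+\sqrt n\|\delta\|/\sigma^3)$.

The resulting shift $\sum_{\mathcal C}d_ew_e$ has mean $\sum_R\delta_ew_e$ and mean square deviation $O(\|\delta\|^2)$. Replacing it by its mean costs $O(\|\delta\|/\sigma)$. ∎

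For $e=(i,j)\in E_l$, define
$$f_e=-r_e\eta_e''z_i^lz_{n+j}^l,\qquad X_l=\sum_{e\in E_l}f_e(a_e-p_e),\qquad s_l^2=\sum_{e\in E_l}\frac{r_e^2v_e\eta_e''^2}{D_i^lD_{n+j}^l}.$$
Equivalently, $X_l=-\frac12(S^l)^\top M_lS^l$, where
$$M_l=(D^l)^{-1}\big[r_e\eta_e''(a_e-p_e)1\{e\in E_l\}\big](D^l)^{-1}.$$
This matrix satisfies
$$\|M_l\|=O(n^{-3/2})\text{ in every }L^p,\qquad\|M_l\|_F=O(n^{-1}),\qquad x_e^\top M_lx_e=0\quad(e\notin E_l).\tag{A.6}$$

Let $P^l$ be the following law. The entries outside $E_l$ follow $P$. Given them, the entries in $E_l$ are independent with log-odds $\eta(t_e)+f_e$. Its conditional $\chi^2$ divergence from $P$ is at most $\exp(C\|f\|^2)$, so it is contiguous to $P$.

**Lemma 4.** *Let $A\sim P$, and let $B$ result from the single update $\mathcal M_l$. Then*

*(a) $\operatorname{TV}(P\mathcal M_l,P^l)\to0$;*

*(b) $\|S_\theta(B)-S_\theta(A)\|=o_p(n^{3/4})$, and $X_{l'}(B)-X_{l'}(A)=o_p(1)$ for $l'\ne l$.*

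*Proof.* (a) Condition on $\hat\theta$, on $R$ and on the entries outside $R$. Write $z=z^l$. Expanding $\eta$ about $\hat t_e$ gives
$$\eta(t_e)-\eta(\hat t_e)=\lambda^\top w_e+c_e,$$
where
$$\lambda=\big(-h,(h_u^2/2)_u\big),\qquad c_e=\hat\eta_e''h_ih_{n+j}+O(|x_e^\top h|^3).$$

Let $b_e^*$, $e\in R$, be independent with log-odds $\eta(t_e)-c_e$, and write their means as $p_e+\delta_e$. Keep the other entries unchanged. Let $\xi^*$ be independent of these, with density proportional to $\varphi(\xi)e^{\lambda^\top\xi}$. This density exists with probability tending to one, since $\kappa\|\lambda\|_\infty=o_p(1)$. Put $Y^*=\sum_{E_l} b_e^*w_e+\xi^*$.

The law of $b^*$ given $Y^*=y$ is exactly the law from which the mechanism redraws when $Y=y$. Hence
$$\operatorname{TV}\big((B,Y),(b^*,Y^*)\big)=\operatorname{TV}(Y,Y^*).\tag{A.7}$$
We show that the right side is $o_p(1)$.

*The edges.* We have $\sum_e(x_e^\top h)^6\le Cn\|h\|_4^6=o_p(1)$. Lemma 2 then gives $\|\delta-\delta^0\|=o_p(1)$, where $\delta_e^0=-v_e\eta_e''z_iz_{n+j}$. By (A.3), we may replace $\delta$ by $\delta^0$. Moreover,
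$$\Big\|\sum_{e\in R}\delta_e^0w_e\Big\|=O_p(n^{1/4}).\tag{A.8}$$
Indeed, the sum differs from its mean over $R$ by $O_p(\|\delta^0\|)=O_p(1)$. Replacing $\hat\theta$ by $\theta$ in that mean changes it by $O(\sqrt n\|h\|_\infty\|\delta^0\|)$, and (A.4) bounds what is left.

*The noise.* A Laplace variable of scale $\kappa$ is $N(0,\tau)$ with $\tau$ exponential of mean $2\kappa^2$. Let $\sigma_u^2$ be the normal variance in coordinate $u$. Tilting changes the mean of $\tau_u$ to $2\kappa^2/(1-\kappa^2\lambda_u^2)$. Given $\tau_u$, it shifts the coordinate by $(\sigma_u^2+\tau_u)\lambda_u$. The change in the law of $(\tau_u)$ has Kullback–Leibler divergence $O(\kappa^4\|\lambda\|_4^4)=o_p(1)$. We may therefore ignore that change and condition on $(\tau_u)$.

By Lemma 3 and (A.8), $Y^*$ is now within $o_p(1)$ in total variation of $Y+s$. The two blocks of the shift $s$ satisfy
$$\|s^{(1)}\|=O_p(m),\qquad\|s^{(2)}\|=O_p\big(n^{1/4}+m\sqrt n\,\|h\|_4^2\big)=O_p(m).$$
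Since $h\perp\iota$ and $x_e\perp\iota$, the component of $s^{(1)}$ along $\iota$ has norm $O_p(\kappa^2/\sqrt n)=o_p(1)$.

*Removing the shift.* We have $\hat r_e\ge e^{-\epsilon}$. By (2.2) and (A.2), $\sum_R\hat\eta_e'^2x_ex_e^\top\succeq cnI$ on $\iota^\perp$ with probability tending to one. So there is $\delta'$ supported on $R$, with $\|\delta'\|=O_p(m/\sqrt n)=o_p(1)$, such that $\sum_R\delta_e'\hat\eta_e'x_e$ is the projection of $s^{(1)}$ on $\iota^\perp$.

By Lemma 3 and (A.3), shifting $Y$ by $\sum_R\delta_e'w_e$ costs $o_p(1)$. The remaining shift has norm $o_p(1)$ in the first block and $O_p(m)$ in the second. It costs $o_p(1)$ as well, because $m^2=o(m\sqrt n)$. Thus (A.7) is $o_p(1)$.

Finally, average over $R$ and the retained entries of $E_l$. The $b_e^*$, $e\in E_l$, become independent with means $p_e+\hat r_e\delta_e$. This vector is within $o_p(1)$ in norm of the conditional means under $P^l$. Now (A.3) gives (a).

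(b) Put $d_e=\hat\eta_e'-\eta_e'$ and $\xi'=Y-\sum_{E_l} b_ew_e$, and define
$$\rho=\xi^{(1)}+\sum_{e\in E_l}d_e(a_e-p_e)x_e .$$
Define $\rho'$ in the same way from $(B,\xi')$. Then $S_\theta(A)+\rho=S_\theta(B)+\rho'$, and the same identity holds for $S^{l'}$. The matrix $M_{l'}$ is unchanged by the update. It therefore suffices to prove
$$\|\rho\|^2=O_p(nm),\qquad(S^{l'})^\top M_{l'}\rho=o_p(1),\tag{A.9}$$
together with the analogous statements for $(B,\rho')$. Note that the first bound gives $\rho^\top M_{l'}\rho=o_p(1)$.

By the proof of (a), the law of $(B,\hat\theta,\xi')$ is contiguous to that of $(A,\hat\theta,\xi^*)$. So we need only prove (A.9) for $A\sim P$, with either $\xi$ or $\xi^*$ as the noise.

In both cases, given $(A,\hat\theta)$, the first block of the noise has independent coordinates of variance $O(m)$ and a mean vector of norm $O_p(m)$. Also $\|d\|^2=O_p(n)$. This proves the first bound. Since $\|M_{l'}S^{l'}\|=O_p(n^{-1/2})$, the noise contributes $O_p(m/\sqrt n)$ to the second expression.

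Given $\hat\theta$ and the entries outside $E_l$, the other contribution is a linear plus a quadratic form in $(a_e-p_e)_{e\in E_l}$. By (A.6), the quadratic form has no diagonal terms. By (A.1), the conditional second moment is
$$\|d\|_\infty^2\cdot O_p\big(n^3\|M_{l'}\|^2+n^2\|M_{l'}\|_F^2\big)=o_p(1).\qquad∎$$

**Lemma 5.** *Under $P$, $\log(dP^l/dP)=X_l-s_l^2/2+o_p(1)$. For each $k\le L$, the sum $X=X_1+\dots+X_k$ is asymptotically $N(0,s^2)$, where $s^2=s_1^2+\dots+s_k^2$.*

*Proof.* For $e\in E_l$, the variables $z_i^l$ and $z_{n+j}^l$ are independent. So $\sum_{E_l}v_ef_e^2$ has mean $s_l^2$. Changing one entry of $A$ changes this sum by $O(n^{-3/2})$ in $L^2$, so its variance is $O(1/n)$ by the Efron–Stein inequality. As $\|f\|_\infty\to0$, the expansion of the likelihood ratio follows.

Let $e\in E_l$ with $l\le k$. By (A.6), changing $a_e$ from $0$ to $1$ changes $X$ by
$$\partial_eX=f_e-\eta_e'x_e^\top y_l,\qquad y_l=\sum_{l'\le k,\ l'\ne l}M_{l'}S^{l'}.$$
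Here $\|y_l\|=O(n^{-1/2})$ in every $L^p$. By (A.4) and (A.1), summing over $E_1\cup\dots\cup E_k$ gives, in $L^1$,
$$\sum_ev_ef_e\,\partial_eX=s^2+o(1),\qquad\sum_e|f_e|(\partial_eX)^2=o(1).$$
Since $f_e$ does not depend on $a_e$, any $g$ with two bounded derivatives satisfies
$$\mathbb E[Xg(X)]=\sum_ev_e\mathbb E\big[f_e\{g(X|_{a_e=1})-g(X|_{a_e=0})\}\big]=s^2\,\mathbb Eg'(X)+o(1).$$
Taking $g(x)=e^{\mathrm itx}$ and solving the resulting differential equation gives $\mathbb Ee^{\mathrm itX}=e^{-s^2t^2/2}+o(1)$. ∎

**Proof of Theorem 1.** For finite measures, write $\Lambda\gtrsim\Lambda'$ if $(\Lambda'-\Lambda)_+$ has mass $o(1)$. Fix $K$, and let
$$G_k=\prod_{l\le k}\min\{K,\exp(X_l-s_l^2/2)\}.$$
By Lemma 4(b), the measures $(G_{k-1}P)\mathcal M_k$ and $G_{k-1}\cdot(P\mathcal M_k)$ differ by $o(1)$ in total variation. Induction with Lemmas 4(a) and 5 now gives
$$P\mathcal M_1\cdots\mathcal M_k\gtrsim G_kP .\tag{A.10}$$

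Therefore $\operatorname{TV}(P\mathcal M,P)\le\mathbb E(1-G_L)_++o(1)$. Apply Lemma 5 and then let $K\to\infty$. With $s^2=\sum_{l\le L}s_l^2$ and $N$ standard normal,
$$\operatorname{TV}(P\mathcal M,P)\le\mathbb E\big(1-e^{sN-s^2/2}\big)_++o(1)=2\Phi(s/2)-1+o(1).$$
By (2.2), $D_u^l=D_u(1+O(1/L))$. Hence $s\le\Gamma_n(\epsilon)(1+C/L)$, with $C$ independent of $L$.

By Lemma 5, $\liminf\mathbb EG_k$ tends to one as $K\to\infty$. So (A.10) also shows that each intermediate law is contiguous to $P$. Lemma 4(b) then applies to every update, and the mechanism is score-preserving. A diagonal choice of $L_n\to\infty$ completes the proof. ∎

### A.3 Proof of Theorem 2

As in the comparison of Gaussian experiments (Torgersen, 1991), we use a diffuse prior and a quadratic test. The prior is chosen to make the posterior an exactly Gaussian law restricted to a cube.

Fix $\nu\in(0,1)$ and $\theta_0\in(1-\nu)\Theta_n$. In this subsection $p_e,v_e,\eta_e',\eta_e'',V,D$ and $\Gamma$ are evaluated at $\theta_0$, and $r_e=r_\epsilon(p_e)$. Put
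$$S_A=S_{\theta_0}(A),\qquad H_A=\sum_e\eta_e''(a_e-p_e)x_ex_e^\top,\qquad\tilde H_A=D^{-1/2}H_AD^{-1/2}.$$

For $\|\omega\|_\infty\le n^{-2/5}$, let $\tilde P_\omega$ be the product law defined by
$$d\tilde P_\omega/dP_{\theta_0}=\exp\{\omega^\top S_A+\tfrac12\omega^\top H_A\omega-\Psi(\omega)\},$$
where $\Psi$ is the log-normalizer. Its log-odds differ from those of $P_{\theta_0+\omega}$ by $O(n^{-6/5})$. By (A.3), the two laws are $O(n^{-1/5})$ apart. For large $n$, the projection of $\theta_0+\omega$ on $\iota^\perp$ lies in $\Theta_n$.

Let $J=V+\nu D$. Draw $\omega$ from the density proportional to $\exp\{\Psi(\omega)-\omega^\top J\omega/2\}$ on the cube $\|\omega\|_\infty\le n^{-2/5}$. Then draw $A\sim\tilde P_\omega$, and let $B$ be the output of the mechanism. We have
$$\operatorname{TV}\big((\omega,A),(\omega,B)\big)\le\operatorname{err}(\mathcal M)+o(1).\tag{A.11}$$

On the cube, $\partial_u\Psi=(V\omega)_u+O(n^{1/5})$. So the density of $\omega_u$, given the other coordinates, is within a factor $1+o(1)$ of a truncated $N(0,1/(\nu D_u))$ density. In particular,
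$$\|\omega\|=O_p(1),\qquad\|\omega\|_\infty=O_p\big(\sqrt{\log n/n}\big).$$

Call $A$ *regular* if $\|S_A\|_\infty$ and $\|H_A\|$ are at most $\sqrt n\log n$. By (A.2) and Hoeffding's inequality, $A$ is regular with probability tending to one. For regular $A$ and $B$, put
$$\bar\omega_A=(J-H_A)^{-1}S_A,\qquad\Sigma_A=D^{1/2}(J-H_A)^{-1}D^{1/2},\qquad\zeta=D^{1/2}(\bar\omega_A-\bar\omega_B).$$
Then $\|\bar\omega_A\|=O(\log n)$, and
$$\zeta=D^{1/2}(J-H_A)^{-1}(S_A-S_B)+O(\log^2n),\tag{A.12}$$
where the remainder is measured in norm. The first term has norm of order $n^{-1/2}\|S_A-S_B\|$.

For a symmetric matrix $C_B$, define the test statistic
$$T(\omega,B)=(\omega-\bar\omega_B)^\top D^{1/2}C_BD^{1/2}(\omega-\bar\omega_B)-\operatorname{tr}(C_B\Sigma_B).$$

**Lemma 6.** *Suppose that $\|C_B\|\le2n^{-1/2}\log n$ and $\|C_B\|_F\asymp1$. Conditionally on regular $(A,B)$, and uniformly over them,*
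$$T(\omega,B)=\frac{\sqrt2\,\|C_B\|_F}{1+\nu}N+\frac{\operatorname{tr}\{C_B(\tilde H_A-\tilde H_B)\}}{(1+\nu)^2}+\zeta^\top C_B\zeta+O_p(\|C_B\zeta\|)+o_p(1),$$
*where $N$ is asymptotically standard normal. If $C_B\succeq0$, the last three terms sum to at least $\frac12\zeta^\top C_B\zeta-o_p(1)$.*

*Proof.* Given $(A,B)$, the law of $\omega$ is $N(\bar\omega_A,(J-H_A)^{-1})$ restricted to the cube. The identity
$$(1+\nu)D\bar\omega_A=S_A+(H_A+D-V)\bar\omega_A$$
gives $\|\bar\omega_A\|_\infty=O(n^{-1/2}\log^2n)$. The coordinate variances are $O(1/n)$, so the restriction is negligible. We may thus write $D^{1/2}(\omega-\bar\omega_B)=Z+\zeta$ with $Z\sim N(0,\Sigma_A)$.

Since $\|V-D\|_F=O(n)$, we have $\|\Sigma_A\|=O(1)$ and $\|\Sigma_A-(1+\nu)^{-1}I\|_F=O(\log n)$. Hence $Z^\top C_BZ$ is a weighted sum of $\chi_1^2$ variables with vanishing weights and variance $2\|C_B\|_F^2/(1+\nu)^2+o(1)$. It is therefore asymptotically normal.

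Its mean exceeds $\operatorname{tr}(C_B\Sigma_B)$ by $\operatorname{tr}\{C_B\Sigma_A(\tilde H_A-\tilde H_B)\Sigma_B\}$. Replacing both covariance matrices by $(1+\nu)^{-1}I$ changes this by $O(\|C_B\|\log^2n)=o(1)$. The cross term $2Z^\top C_B\zeta$ is $O_p(\|C_B\zeta\|)$.

Finally, if $C_B\succeq0$, then $\|C_B\zeta\|^2\le\|C_B\|\,\zeta^\top C_B\zeta$, which gives the last assertion. ∎

We now define the matrices used in the tests. Let
$$U_A=D^{-1/2}\big[r_e\eta_e''(a_e-p_e)\big]D^{-1/2},\qquad|U_A|=(U_A^2)^{1/2}.$$
Let $d(\omega)$ be the conditional mean of the vector $\operatorname{diag}|U_A|$ given $\omega$. Its entries are $O(n^{-1/2})$, because $|U_A|_{uu}^2\le(U_A^2)_{uu}$.

**Lemma 7.** $\mathbb E\big[\|\operatorname{diag}|U_A|-d(\omega)\|^2\mid\omega\big]=O(n^{-1/2})$.

*Proof.* Put $W=\sqrt nU_A$ and $G=(W-\mathrm isI)^{-1}$ for $s>0$. By the resolvent identity, changing $a_{(i,j)}$ changes $G_{uu}$ by at most
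$$Cn^{-1/2}\big\{|G_{ui}||G_{u,n+j}|+s^{-2}n^{-1/2}(|G_{ui}|+|G_{u,n+j}|)\big\}.$$
As $\sum_k|G_{uk}|^2\le s^{-2}$, the Efron–Stein inequality gives $\operatorname{Var}G_{uu}\le C(s^{-4}+s^{-6})/n$.

Now
$$|W|_{uu}=\frac2\pi\int_0^\infty(1-s\operatorname{Im}G_{uu})\,ds,$$
and the integrand lies between $0$ and $\min(1,Cs^{-2})$. So the standard deviation of $|W|_{uu}$ is at most
$$C\int_0^\infty\min\{1,\ s^{-2},\ n^{-1/2}(s^{-1}+s^{-2})\}\,ds=O(n^{-1/4}).$$
Squaring, summing over $u$ and dividing by $n$ proves the lemma. ∎

Put $k_e=r_e\eta_e''^2/(D_iD_{n+j})=O(n^{-2})$. Let $a_e^\circ,b_e^\circ,p_e^\circ$ equal $a_e,b_e,p_e$ when $p_e\le1/2$, and one minus these otherwise. Let $K_n\to\infty$ with $K_n\le\log n$.

Call $(\omega,A)$ *typical* if $A$ is regular, $\|U_A\|\le K_nn^{-1/2}$, and each of the following is within $n^{-1/5}$ of its conditional mean given $\omega$:
$$\operatorname{diag}|U_A|,\qquad d(\omega)^\top\operatorname{diag}\tilde H_A,\qquad n^{-1/2}\operatorname{tr}\tilde H_A,$$
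$$\|U_A\|_F^2,\qquad\sum_ek_ep_e^\circ a_e^\circ,\qquad\sum_ek_er_e(1-p_e^\circ)a_e^\circ .$$
The last five are affine in $A$, with coefficients $O(n^{-3/2})$. Also $\|\mathbb E[U_A\mid\omega]\|_F=O(n^{-1/2}\|\omega\|)$. By (A.2), Lemma 7 and Chebyshev's inequality, $(\omega,A)$ is typical with probability tending to one. For a typical pair,
$$\|U_A\|_F^2=2\Gamma^2+o(1),\qquad\sum_ek_er_e(1-p_e^\circ)a_e^\circ=\Gamma^2+o(1).$$

Each lower bound uses the following test. Suppose that $\|C_B\|_F=F+o(1)$ for typical pairs. Suppose also that, outside an event of probability $o(1)$, typicality of $(\omega,B)$ implies that the terms after the first in Lemma 6 sum to at least $b-o_p(1)$. Consider the event that the pair is typical and $T\le b/2$. Apply Lemma 6 to $(\omega,B)$, and to $(\omega,A)$ by taking $B=A$. Then (A.11) gives
$$\operatorname{err}(\mathcal M)\ge2\Phi\Big(\frac{(1+\nu)b}{2\sqrt2F}\Big)-1-o(1).\tag{A.13}$$

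**Parts (i) and (ii).** Passing to subsequences, we may assume that $\Gamma$ is bounded away from zero. Given $\omega$, $B$ and the other entries of $A$, privacy implies that $a_e^\circ=0$ has probability at least $r_e(1-p_e^\circ)-O(n^{-2/5})$. By Azuma's inequality, with probability tending to one,
$$\sum_ek_eb_e^\circ(1-a_e^\circ)\ge\sum_ek_er_e(1-p_e^\circ)b_e^\circ-n^{-1/5}.$$
We also have the identity
$$(b_e-p_e)(b_e-a_e)=b_e^\circ(1-a_e^\circ)-p_e^\circ(b_e^\circ-a_e^\circ).$$
If in addition both pairs are typical, it follows that
$$\operatorname{tr}\{U_B(\tilde H_B-\tilde H_A)\}=2\sum_ek_e(b_e-p_e)(b_e-a_e)\ge2\Gamma^2-o(1).\tag{A.14}$$

For (i), take $C_B=|U_B|-U_B\succeq0$. The matrix $|U_B|$ is block diagonal, so it is orthogonal to $U_B$, and $F=2\Gamma$. The diagonal blocks of $\tilde H_A-\tilde H_B$ are diagonal matrices. For typical pairs, therefore,
$$\operatorname{tr}\{|U_B|(\tilde H_A-\tilde H_B)\}=d(\omega)^\top\operatorname{diag}(\tilde H_A-\tilde H_B)+O(n^{-1/5}\log n)=o(1).$$
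Thus (A.13) holds with $b=2\Gamma^2/(1+\nu)^2$, and the argument of $\Phi$ is $\Gamma/\{2\sqrt2(1+\nu)\}$.

For (ii), take $C_B=-U_B$, so that $F=\sqrt2\,\Gamma$. For regular $A$ and $B$, Taylor expansion gives, in norm,
$$S_{\theta_0+\omega}(A)-S_{\theta_0+\omega}(B)=S_A-S_B+(H_A-H_B)\omega+O(n^{7/10}).$$
The term $(H_A-H_B)\omega$ is $O(n^{3/5}\log n)$. Score preservation and (A.12) then yield $\|\zeta\|^2=o_p(\sqrt n)$. If $K_n$ grows slowly enough, the terms involving $\zeta$ in Lemma 6 are $o_p(1)$. So (A.13) holds with the same $b$, and the argument of $\Phi$ is $\Gamma/\{2(1+\nu)\}$.

Take $\theta_0$ to be $1-\nu$ times a maximizer of $\Gamma(\cdot,\epsilon)$. Then $\Gamma=\Gamma_n(\epsilon)+O(\nu)$ uniformly. Letting $\nu\downarrow0$ proves (i) and (ii).

**Part (iii).** Take $\theta_0=0$, $\nu=1/2$ and $\epsilon=Kn^{-1/4}$, and put $p=\mu(0)$. Given $\omega$, $B$ and the other rows, row $i$ of $A$ has an i.i.d. Bernoulli$(p)$ law reweighted by a function whose logarithm is $2\epsilon$-Lipschitz in Hamming distance.

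Let $q_k$ be the conditional probability that the out-degree of $i$ is $k$. Counting adjacent pairs of rows with sums $k$ and $k+1$ gives
$$e^{-2\epsilon}\le\frac{q_{k+1}}{q_k}\cdot\frac{(k+1)(1-p)}{(n-1-k)p}\le e^{2\epsilon}.$$
A mode $k^*$ is therefore at most $np+O(n\epsilon)$. Consequently $q_{k+1}/q_k\ge e^{-C\epsilon}$ for $k^*\le k\le k^*+1/\epsilon$, and so $\max_kq_k\le C\epsilon$. For large $n$ the constants do not depend on $K$.

Thus the out-degrees of $i$ in $A$ and $B$ differ by at least $c/\epsilon$ with conditional probability at least $1/2$. By Azuma's inequality, this happens for at least $n/4$ rows with probability tending to one. Then
$$\|S_A-S_B\|^2\ge cn^{3/2}/K^2.$$

Take $C_B=n^{-1/2}I$, so that $F=\sqrt2$. For typical pairs the trace term in Lemma 6 is $o(1)$, and (A.12) gives $\zeta^\top C_B\zeta\ge c/K^2$. Now (A.13) proves (iii). ∎

### A.4 Proof of Theorem 3

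Use the prior of Section A.3, with all $t_e=t$ at $\theta_0$ and with $\nu<1-|t|/Q$. Set $r_e=1$ and $C_B=|U_B|-U_B$. Lemmas 6 and 7 do not use privacy. By (A.11), both $(\omega,A)$ and $(\omega,B)$ are typical with probability tending to one.

The $k_e$ are now all equal and of order $n^{-2}$, so typicality gives $\sum_e(b_e-a_e)=o(n^2)$. With $p=\mu(t)$,
$$(b_e-p)(b_e-a_e)=\tfrac12|b_e-a_e|+(\tfrac12-p)(b_e-a_e).$$
Let $\varrho=n^{-2}\#\{e:b_e\ne a_e\}$. By the identity in (A.14) and the calculation for part (i), the trace term in Lemma 6 is at least $c\varrho-o(1)$. Comparing the probabilities of $\{T\le0\}$ through (A.11) gives
$$\tfrac12\le\mathbb E\,\Phi(-c'\varrho)+o(1)$$
for some $c'>0$. Hence $\varrho\to0$ in probability. ∎
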